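# On Learning Monotone DNF Formulae from Positive Examples under Unknown Product Distributions

Claude

*Autonomous unpublished manuscript*

We study learning monotone $d$-term DNF formulae from positive examples under a product distribution whose biases are known only to lie in $[c,1-c]$, for a fixed $c<1/2$. For every sufficiently large fixed $d$, and fixed accuracy, the statistical query complexity of this problem is $n^{\Theta(\log d)}$. It is polynomial if and only if the number of terms is bounded. The lower bound rests on monotone functions of $k$ variables whose uniformly chosen positive examples are exactly $\Omega(k)$-wise independent.

## 1. Introduction

The first algorithms analysed in the learning model of Valiant (1984) draw only positive examples. Often no other data exist: we see the records that passed a filter, and we know neither the filter nor the population to which it was applied.

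Monotone DNF formulae with $d$ terms are a basic test case. Under arbitrary distributions, learning them by $d$-term hypotheses is NP-hard already for $d=2$ (Pitt and Valiant, 1988). Kucera, Marchetti-Spaccamela, and Protasi (1994) showed that this obstacle disappears when the $n$ variables are independent, with biases in an interval $[c,1-c]$. Their algorithm uses positive examples, needs $c$ but not the biases, and returns a subformula of the target. For fixed accuracy it takes time $O(n^{d+1})$, which is polynomial only for constant $d$.

Later algorithms handle more terms, but they have more information about the population. Sakai and Maruoka (2000) learn $O(\log n)$ terms when the distribution is uniform. Given both positive and negative examples, Servedio (2004) learns $2^{O(\sqrt{\log n})}$ terms under bounded product distributions, and Feldman (2012) achieves time $\tilde O(n)(d\log d)^{O(\log d)}$ for fixed error. The last two results exploit the fact that a relevant variable of a monotone function is true more often in positive examples than in the population. For nonmonotone formulae and positive examples, see De *et al.* (2015) and Liśkiewicz *et al.* (2017). These results leave open whether, in the setting of Kucera *et al.*, the exponent of $n$ has to grow with $d$ at all.

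Unconditional lower bounds of this kind are usually proved for statistical query algorithms (Kearns, 1998), which use their examples only to estimate expectations. Blum *et al.* (1994) obtained the bound $n^{\Omega(\log d)}$ for general DNF formulae by means of parities, which are not monotone. Superpolynomial bounds under the uniform distribution were proved for monotone formulae of depth three by Feldman *et al.* (2011), and recently for monotone DNF formulae by Foroughmand-Araabi and Goliaei (2026). These bounds hold even with negative examples. In view of the algorithms above, a bound in that model cannot apply to, say, $\log n$ terms.

In this paper we determine the order of the exponent for statistical query algorithms that learn from positive examples. Fix any $c<1/2$, however close to $1/2$. If $d$ exceeds a constant depending on $c$, and $\log d\le n^{1/4}$, then every such algorithm that is not told the biases has cost $n^{\Omega(\log d)}$ (Theorem 4.4). This holds for arbitrary hypotheses, for weak learning, and for targets that depend on only $\log d$ variables. Conversely, $n^{O(\log d)}$ queries, with tolerance independent of $n$, suffice to find an accurate subformula of the target (Theorem 5.4). So the exponent $d+1$ can be lowered to $O(\log d)$, but for these algorithms the restriction to constant $d$ cannot be lifted.

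The difficulty comes entirely from not knowing the population. For fixed $d$, the lower bound survives if the learner also receives $(\log n)/20$ unlabelled examples, whereas with $O(\log n)$ unlabelled examples $O(n)$ queries suffice. Our lower bound does not cover algorithms outside the statistical query model.

The main step is a combinatorial theorem (Theorem 3.6). For every rational $q\in(1/2,3/4]$ and all large $k$, there is an upward closed subset of $\{0,1\}^k$ on which the uniform distribution is exactly $\Omega(k)$-wise independent, with all biases equal to $q$. Such a set takes the place of parity. Exactness matters because $k$ stays fixed while $n$ grows, so that any nonzero error could be detected.

The closest earlier construction is that of Foroughmand-Araabi and Goliaei (2026). For each fixed $t$ they build monotone functions whose negative examples are approximately $t$-wise independent. Diakonikolas *et al.* (2024) hide a shift of a Gaussian mean behind a nonmonotone truncation. Like them, we use an exponential reweighting and correct it by a polynomial. Exact designs without a monotonicity constraint are constructed by Kuperberg *et al.* (2017). We also use random monotone formulae in the spirit of Talagrand (1996), linear-algebraic rounding as in Beck and Fiala (1981), and the idea of reserving an absorbing structure in advance (Rödl *et al.*, 2006).

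## 2. Definitions

Logarithms are to base 2 unless written $\ln$. We identify a boolean vector with the set of its true variables, and a monotone term with the set of its variables. For a set $A$ of variables, $A=0$ (respectively $A=1$) is the event that all its variables are false (true). The target $f$ is a nonconstant monotone DNF formula with at most $d$ terms, none of which contains another. A family of sets is an *up-set* if it contains all supersets of its members.

**Definition 2.1.** A distribution $D$ on $\{0,1\}^n$ is a *product distribution* if the variables are independent. The probability $\pi_v$ that $v=1$ is the *bias* of $v$. The distribution is *$c$-bounded*, for $c>0$, if all biases lie in $[c,1-c]$.

We write $\mathrm{Prob}$ for probability under $D$. We write $\mathrm{Prob}^+$ and $\mathrm{Prob}^-$ for this probability conditioned on $f=1$ and on $f=0$. An *unlabelled example* is a draw from $D$.

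**Definition 2.2.** A boolean function $g$ is an *$\varepsilon$-approximation* of $f$ if $\mathrm{Prob}^+(g=0)<\varepsilon$ and $\mathrm{Prob}^-(g=1)<\varepsilon$. The *advantage* of $g$ is $\mathrm{Prob}^+(g=1)-\mathrm{Prob}^-(g=1)$.

An $\varepsilon$-approximation has advantage greater than $1-2\varepsilon$.

**Definition 2.3.** A *query* is a function $\psi:\{0,1\}^n\to[0,1]$. A *valid answer* with tolerance $\tau$ is any number within $\tau$ of the expectation of $\psi$ on a positive example. A *statistical algorithm* is given $n,d,c$, makes at most $Q$ queries with tolerance $\tau$, and outputs a boolean function. It may be adaptive and randomized, and it must meet its guarantee for all valid answers. Its *cost* is $Q/\tau^2$.

This is the model of Kearns (1998) and Feldman *et al.* (2017), applied to the distribution of positive examples. Unlike the model of Denis (1998), it allows no queries to $D$ itself.

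**Definition 2.4.** A nonempty set $B\subseteq\{0,1\}^k$ is *$t$-wise independent with bias $q$* if
$$|\{x\in B: S\subseteq x\}|=q^{|S|}\,|B|\qquad\text{whenever } |S|\le t.$$

By inclusion and exclusion, this says that any $t$ coordinates of a uniform element of $B$ are independent with bias $q$.

We denote by $\mu$ the product distribution with all biases equal to $q$; its dimension will be clear from the context. The functions
$$\phi_S(x)=\prod_{v\in S}\frac{x_v-q}{\sqrt{q(1-q)}}$$
form an orthonormal basis for $\mu$. Those with $|S|\le t$ span the polynomials of degree at most $t$.

We need two standard estimates, of which the first is due to Hoeffding (1963). Here $H$ is the binary entropy function.

**Lemma 2.5.**

(i) *The average of $k$ independent random variables with values in $[0,1]$ differs from its mean by more than $\gamma$ with probability at most $2e^{-2\gamma^2k}$.*

(ii) *For $\alpha\le1/2$, a set of $k$ elements has at most $2^{H(\alpha)k}$ subsets of size at most $\alpha k$.*

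## 3. Monotone Functions with Independent Positive Examples

In this section we construct an up-set that is $\Omega(k)$-wise independent with a given rational bias $q\in(1/2,3/4]$. We first describe the construction informally.

We want a set $B$ whose indicator function has the same low-degree moments as $N\mu(x)$, where $N=|B|$. Since $\mu(x)$ grows by a constant factor from each layer of the cube to the next, a random union of truncated subcubes can have this expected density on all typical layers. Such a union has nearly the right moments (Lemma 3.4). It also has many minimal elements, and any of them can be deleted without harming monotonicity. Giving these elements fractional weights makes the moments exact (Lemma 3.5). Rounding the weights leaves a small integer error, which is absorbed by a few further minimal elements reserved in advance (Lemma 3.2).

Let $b$ be the denominator of $q$, and put
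$$\rho=\frac q{1-q}\in(1,3],\qquad \sigma=\rho^{1/4},\qquad \theta=\frac{1-\sigma^{-2}}2,\qquad \kappa=1-\frac1\sigma .$$
Choose $\gamma,\beta,\alpha\in(0,1/100]$, in this order, so small that
$$\tfrac12+\gamma<q-\gamma,\qquad \rho^{2\gamma}\le q^{-\theta/2},$$
$$q^{\theta/2}\le2^{-3\beta},\qquad e^{-2\gamma^2}\le2^{-\beta},$$
$$10H(\alpha)\le\beta,\qquad b^\alpha\le\sqrt2 .$$
These constants, and those hidden in the $O$-notation of this section, depend only on $q$. We assume throughout that $k$ is sufficiently large.

Put $t=\lfloor\alpha k\rfloor$, $a=\lfloor\theta k\rfloor$ and $\delta=2^{-\beta k}$. Let $M$ be the number of sets of at most $t$ variables. Then
$$2^t\le M\le\delta^{-1/10}. \tag{1}$$

Let $\ell_0=\lceil(q-\gamma)k\rceil$ and $\ell_1=\lfloor(q+\gamma)k\rfloor$. A point $x$ is *typical* if $\ell_0\le|x|\le\ell_1$. By Lemma 2.5, the other points have total $\mu$-measure at most $2\delta$.

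A point with $|x|=\ell$ has measure $\mu_\ell=2^{-H(q)k}\rho^{\ell-qk}$. Since $H(q)>0.81$, we have $\mu_{\ell_1}\le2^{-0.79k}$. Let $N$ be the least multiple of $b^t$ with $N\mu_{\ell_1}\ge\delta$. As $b^t\mu_{\ell_1}\le\delta$, we obtain
$$\delta\le N\mu_{\ell_1}\le2\delta,\qquad N\ge2^{0.78k}. \tag{2}$$

For a point $x$, let $\mathrm{mom}(x)\in\mathbb Z^M$ be the vector indexed by the sets $S$ with $|S|\le t$, whose entry is 1 if $S\subseteq x$ and 0 otherwise. For a set $X$ of points, let $\mathrm{mom}(X)=\sum_{x\in X}\mathrm{mom}(x)$. Our aim is an up-set $B$ such that $\mathrm{mom}(B)$ equals the integer vector $(Nq^{|S|})_{|S|\le t}$.

**Definition 3.1.** A *switch* for a point $z$ is a pair $(X^+,X^-)$ of disjoint sets of points such that $\mathrm{mom}(X^+)-\mathrm{mom}(X^-)=\mathrm{mom}(z)$.

**Lemma 3.2.** *There is a family of pairwise disjoint switches, $2M^2$ for each $z$ with $|z|\le t$, whose set of points $\mathcal S$ has the following properties:*

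(i) *no point of $\mathcal S$ contains another;*

(ii) *every $x\in\mathcal S$ has $|x|<\ell_0$;*

(iii) *the up-set $\mathcal S^\uparrow$ generated by $\mathcal S$ has at most $\delta N$ elements.*

*Proof.* Choose $j$ with $8M^4\le2^j<16M^4$. For each of the $2M^3$ switches, choose independently a uniformly random linear map $L:\mathbb F_2^j\to\mathbb F_2^k$. If the switch is intended for $z$, put
$$X^+=\{z+Lu: u_1=1\},\qquad X^-=\{z+Lu: u_1=0,\ u\ne0\}.$$

Let $\chi_S(x)=(-1)^{|S\cap x|}$. The sum $\sum_u(-1)^{u_1}\chi_S(z+Lu)$ vanishes unless $L^{\mathsf T}S$ is the first unit vector. This never happens for $S=\varnothing$, and it has probability $2^{-j}$ for any other $S$. Hence, except with probability at most $2M^4\,2^{-j}\le1/4$, the sum vanishes for all switches and all $|S|\le t$. Each entry of $\mathrm{mom}(x)$ is a linear combination of these functions $\chi_S(x)$, so in that case
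$$\sum_u(-1)^{u_1}\,\mathrm{mom}(z+Lu)=0 .$$
The term $u=0$ is $\mathrm{mom}(z)$. Thus $(X^+,X^-)$ is a switch for $z$, provided that the listed points are distinct.

Altogether we have listed at most $32M^7$ points $z+Lu$ with $u\neq0$. Each is uniform on the cube. They are pairwise independent, because distinct nonzero vectors over $\mathbb F_2$ are linearly independent. So the probability that one of them is contained in, or equal to, another is at most $(32M^7)^2(3/4)^k$. The probability that one of them has weight outside $[(\frac12-\gamma)k,(\frac12+\gamma)k]$ is at most $64M^7\delta$. By (1), both bounds tend to zero.

Some choice therefore avoids all three bad events. It gives disjoint switches satisfying (i) and (ii). Finally, $|\mathcal S^\uparrow|\le32M^7\,2^{0.51k}\le\delta N$ by (1) and (2). ∎

Fix such a family. For each $z$, select the half $X^+$ in $M^2$ of its switches and the half $X^-$ in the other $M^2$.

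We now define the main part of the up-set. Put $u_{\ell_0-1}=0$ and
$$u_\ell=N\mu_\ell\Big/\binom\ell a\qquad(\ell_0\le\ell\le k).$$
For $\ell>\ell_0$ we have
$$u_\ell/u_{\ell-1}=\rho\,(1-a/\ell)\ge\rho\,(1-2\theta)=\sigma^2. \tag{3}$$
For $\ell_0\le\ell\le\ell_1$ define
$$p_\ell=\sigma(u_\ell-u_{\ell-1}),\qquad \lambda_\ell=\frac{u_\ell-\sigma u_{\ell-1}}{p_\ell},\qquad s_\ell=\frac{\kappa u_\ell}{p_\ell}.$$

**Fact 3.3.** *We have $0<p_\ell\le1$ and $0<s_\ell\le\min(\lambda_\ell,1-\lambda_\ell)$.*

*Proof.* By (2) and (3), $0<p_\ell\le2\sigma\delta\le1$. Since $\sigma u_{\ell-1}\le u_\ell/\sigma$, we have $\lambda_\ell\ge s_\ell$. Also $1-\lambda_\ell=(\sigma-1)u_\ell/p_\ell\ge s_\ell$. ∎

For a set $T$ of $a$ variables and $\ell_0\le h\le\ell_1$, the *cone* $C(T,h)$ is the up-set $\{x:T\subseteq x,\ |x|\ge h\}$. Its *base* consists of its points of weight $h$. Choose each cone $C(T,h)$ independently with probability $p_h$, and let $Z(x)$ be the number of chosen cones containing $x$.

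Let $B^*$ be the union of $\mathcal S^\uparrow$ and the chosen cones. Call $x$ *free* if $x\notin\mathcal S^\uparrow$, $Z(x)=1$, and $x$ is in the base of the chosen cone that contains it. Every free point is a minimal element of $B^*$. By Lemma 3.2(i) and (ii), so is every point of $\mathcal S$. Consequently $B^*$ remains an up-set after the deletion of any collection of free points and points of $\mathcal S$.

Define a weight function $\Phi$ as follows:

- $\Phi(x)=\lambda_{|x|}$ if $x$ is free;
- $\Phi(x)=0$ if $x\notin B^*$, or if $x$ is in the unselected half of a switch;
- $\Phi(x)=1$ otherwise.

Define $\Psi(x)=s_{|x|}$ if $x$ is free, and $\Psi(x)=0$ otherwise. By Fact 3.3, both $\Phi+\Psi$ and $\Phi-\Psi$ take values in $[0,1]$.

**Lemma 3.4.** *For every fixed function $\varphi:\{0,1\}^k\to[-1,1]$, the expectations over the choice of cones satisfy*
$$\mathbb E\Big|\sum_x(\Phi(x)-N\mu(x))\varphi(x)\Big|=O(\delta N),\qquad \mathbb E\Big|\sum_x(\Psi(x)-\kappa N\mu(x))\varphi(x)\Big|=O(\delta N).$$

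*Proof.* We compare $\Phi$ and $\Psi$ with functions $\Phi_0$ and $\Psi_0$ that are sums over the chosen cones. A chosen cone $C(T,h)$ contributes $\lambda_h$ to $\Phi_0$ on its base and 1 on its other points. It contributes $s_h$ to $\Psi_0$ on its base. It contributes nothing elsewhere.

If $|x|<\ell_0$, then $Z(x)=0$. If $|x|=\ell\ge\ell_0$, then the sum of the $p_h$ telescopes, and (3) gives
$$\mathbb E Z(x)=\binom\ell a\,\sigma u_{\min(\ell,\ell_1)}\le\sigma N\mu(x). \tag{4}$$

First we bound the effect of overlaps. We have $\Phi=\Phi_0$ and $\Psi=\Psi_0$ at every $x\notin\mathcal S^\uparrow$ with $Z(x)\le1$. At any other point the differences are at most $\max(1,Z(x))$. So each of $\sum_x|\Phi-\Phi_0|$ and $\sum_x|\Psi-\Psi_0|$ is at most
$$|\mathcal S^\uparrow|+\sum_{x:\,Z(x)\ge2}Z(x). \tag{5}$$
For typical $x$, independence together with (2) and (4) gives
$$\mathbb E[Z(x)(Z(x)-1)]\le(\mathbb EZ(x))^2\le2\sigma^2\delta N\mu(x).$$
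By (4), the sum of $\mathbb EZ(x)$ over the points that are not typical is at most $2\sigma\delta N$. Hence (5) has expectation $O(\delta N)$.

Next we compute the means. For a typical point of weight $\ell$,
$$\mathbb E\Phi_0(x)=\binom\ell a(\sigma u_{\ell-1}+\lambda_\ell p_\ell)=N\mu(x),\qquad \mathbb E\Psi_0(x)=\binom\ell a s_\ell p_\ell=\kappa N\mu(x).$$
At every other point both means lie between 0 and $\sigma N\mu(x)$. These points therefore contribute a total error of $O(\delta N)$.

Finally we bound the variances. A cone has $\mu$-measure at most $q^a\le2q^{\theta k}$. Each of its points has measure at least
$$\mu_{\ell_0}\ge\rho^{-2\gamma k}\mu_{\ell_1}\ge q^{\theta k/2}\delta/N .$$
So a cone has at most $2q^{\theta k/2}N/\delta\le2\delta^2N$ points. Both $\sum_x\Phi_0\varphi$ and $\sum_x\Psi_0\varphi$ are sums of independent contributions of the cones. Their variances are thus at most
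$$\sum_{T,h}p_h\,|C(T,h)|^2\le2\delta^2N\sum_x\mathbb EZ(x)\le2\sigma\delta^2N^2 .$$
The three estimates together prove the lemma. ∎

**Lemma 3.5.** *For some choice of cones there is a function $Y:\{0,1\}^k\to[0,1]$ that agrees with $\Phi$ outside the free points and satisfies*
$$\sum_xY(x)\,\mathrm{mom}(x)=(Nq^{|S|})_{|S|\le t}. \tag{6}$$

*Proof.* For $|S|,|S'|\le t$ put
$$e_S=\frac1{\kappa N}\sum_x(N\mu(x)-\Phi(x))\phi_S(x),\qquad G_{S,S'}=\frac1{\kappa N}\sum_x\Psi(x)\phi_S(x)\phi_{S'}(x).$$
We have $|\phi_S|\le\rho^{t/2}\le2^t\le M$. Apply Lemma 3.4 to the functions $\phi_S/M$ and $\phi_S\phi_{S'}/M^2$, and use orthonormality. Writing $I$ for the identity matrix, we find that
$$\sum_S|e_S|+\sum_{S,S'}|(G-I)_{S,S'}|$$
has expectation $O(M^4\delta)$. Fix a choice of cones for which it is $O(M^4\delta)$. By (1), it is then less than $1/2$.

It follows that $G$ is invertible and that $w=G^{-1}e$ satisfies $\|w\|_1\le2\|e\|_1=O(M^4\delta)$. The polynomial $R=\sum_Sw_S\phi_S$ therefore satisfies $|R(x)|=O(M^5\delta)$, which is at most 1, at every point.

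Put $Y=\Phi+\Psi R$. This function takes values in $[0,1]$ and agrees with $\Phi$ outside the free points. The equation $Gw=e$ says that $\sum_xY\phi_S=\sum_xN\mu\,\phi_S$ for all $|S|\le t$. The same equality then holds with any polynomial of degree at most $t$ in place of $\phi_S$, and (6) follows. ∎

We can now complete the construction.

**Theorem 3.6.** *For every rational $q\in(1/2,3/4]$ there is $\alpha>0$ such that, for all sufficiently large $k$, some up-set $B\subseteq\{0,1\}^k$ is $\lfloor\alpha k\rfloor$-wise independent with bias $q$. Moreover, $2^{3k/4}\le|B|\le2^{k-1}$.*

*Proof.* Fix the cones as in Lemma 3.5. The functions $Y$ with the properties stated there form a nonempty polytope. Take a vertex $Y$ of this polytope. It has at most $M$ fractional values. Otherwise the vectors $\mathrm{mom}(x)$ at the fractional points, all of which are free, would be linearly dependent, and $Y$ could be moved in both directions along the dependence.

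Let $B'=\{x:Y(x)=1\}$. By (6), the vector
$$E=(Nq^{|S|})_{|S|\le t}-\mathrm{mom}(B')$$
has entries between 0 and $M$. They are integers because $b^t$ divides $N$. Möbius inversion gives
$$E=\sum_{|z|\le t}n_z\,\mathrm{mom}(z),\qquad\text{where}\quad n_z=\sum_{S\supseteq z,\ |S|\le t}(-1)^{|S\setminus z|}E_S .$$
Each $n_z$ is an integer with $|n_z|\le M^2$.

The set $B'$ contains exactly the selected half of every switch. If $n_z>0$, replace $X^-$ by $X^+$ in $n_z$ of the switches for $z$. If $n_z<0$, make the opposite replacement in $|n_z|$ of them. The resulting set $B$ has $\mathrm{mom}(B)=(Nq^{|S|})_{|S|\le t}$. The entry $S=\varnothing$ gives $|B|=N$, so $B$ is $t$-wise independent with bias $q$.

The set $B$ arises from $B^*$ by deleting free points and points of $\mathcal S$, so it is an up-set. The lower bound on $|B|$ follows from (2). Counting the points of $B$ that contain a fixed set of $t$ variables gives $q^tN\le2^{k-t}$. Hence $N\le(2q)^{-t}2^k\le2^{k-1}$. ∎

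## 4. A Lower Bound for Learning $d$-Term Monotone DNF Formulae

We now hide the set of Theorem 3.6 among $n$ variables. The relevant variables have bias $1/2$ and all others have bias $q$, so that in positive examples the two kinds look alike. The analysis uses the second moment method of Blum *et al.* (1994) and Feldman *et al.* (2017).

Fix $c<1/2$ and a rational $q$ with $1/2<q\le\min(3/4,1-c)$. Let $k=\lfloor\log d\rfloor$, and suppose that $\log d\le n^{1/4}$. We take $d$, and hence also $k$ and $n$, sufficiently large in terms of $c$. Let $\alpha$ and $B$ be given by Theorem 3.6, and let $t=\lfloor\alpha k\rfloor$.

For a set $K$ of $k$ variables, define $f_K(x)=1$ if and only if the restriction of $x$ to $K$ belongs to $B$. This is a monotone DNF formula with at most $2^k\le d$ terms. Let $D_K$ be the product distribution with bias $1/2$ on $K$ and bias $q$ elsewhere. It is $c$-bounded, and under it $\mathrm{Prob}(f_K=0)\ge1/2$.

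Let $P_K$ be the distribution of the positive examples. Under $P_K$ the restriction to $K$ is uniform on $B$, and the other variables are independent with bias $q$. For a distribution $P$, we write $P(\psi)$ for the expectation of $\psi$.

Choose $K$ uniformly at random, and draw $m\le(\log n)/20$ unlabelled examples from $D_K$. The case $m=0$ is allowed. In the next three lemmas these examples are fixed, and $K$ has its conditional distribution given them. Put $\omega=n^{-3/5}$ and $\Delta=n^{-\alpha k/2}$.

**Lemma 4.1.** *For every set $S$ of variables, $\Pr(S\subseteq K)\le\omega^{|S|}$.*

*Proof.* The probability of $K$ is proportional to $\prod_{v\in K}w_v$, where $w_v$ is the likelihood ratio of bias $1/2$ to bias $q$ for the $m$ observed values of $v$. Any two of these ratios differ by a factor of at most $3^m$.

Let $v\notin S$. In a set $K\supseteq S\cup\{v\}$ we can replace $v$ by any of the $n-k$ variables outside $K$. This reduces the probability by a factor of at most $3^m$. Each resulting set contains $S$ and is obtained at most $k$ times. Therefore
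$$\Pr(S\cup\{v\}\subseteq K)\le\frac{3^mk}{n-k}\Pr(S\subseteq K).$$
Since $3^m\le n^{0.08}$ and $k\le n^{1/4}$, the factor is at most $\omega$. The lemma follows by induction on $|S|$. ∎

**Lemma 4.2.** *For every fixed query $\psi$, we have $\mathbb E_K\big(P_K(\psi)-\mu(\psi)\big)^2\le\Delta$.*

*Proof.* Write the density of $P_K$ with respect to $\mu$ as $1+J_K$. It depends only on the variables in $K$, and it is at most $(1-q)^{-k}\le4^k$. Hence $\mu(J_K^2)\le4^k$. Since $B$ is $t$-wise independent with bias $q$, the expansion of $J_K$ contains only functions $\phi_S$ with $S\subseteq K$ and $|S|>t$.

Let $\psi=\sum_S\hat\psi(S)\phi_S$, so that $\sum_S\hat\psi(S)^2\le1$. The Cauchy–Schwarz inequality gives
$$\big(P_K(\psi)-\mu(\psi)\big)^2\le4^k\sum_{S\subseteq K,\ |S|>t}\hat\psi(S)^2 .$$
By Lemma 4.1, the expectation of the right side is at most $4^k\omega^{t+1}\le(4n^{-3\alpha/5})^k\le\Delta$. ∎

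**Lemma 4.3.** *For every fixed boolean function $g$, the probability that $g$ has advantage at least $10n^{-1/6}$ for $f_K$ under $D_K$ is less than $1/4$.*

*Proof.* Suppose that this event has probability at least $1/4$, and let $\mathbb E'$ denote expectation conditioned on it. The difference $P_K(g)-D_K(g)$ equals the advantage multiplied by $\mathrm{Prob}(f_K=0)$. Thus
$$\mathbb E'\big(P_K(g)-D_K(g)\big)\ge5n^{-1/6}. \tag{7}$$
On the other hand, Lemma 4.2 gives
$$|\mathbb E'P_K(g)-\mu(g)|\le2\sqrt\Delta<n^{-1/6}. \tag{8}$$

The density of $D_K$ with respect to $\mu$ is $F_K=\prod_{v\in K}(1+\xi\phi_{\{v\}})$, where $\xi=(\frac12-q)/\sqrt{q(1-q)}$ and $\xi^2\le1/3$. For two sets $K$ and $K'$,
$$\mu\big((F_K-1)(F_{K'}-1)\big)=\sum_{\varnothing\ne S\subseteq K\cap K'}\xi^{2|S|}\ge0 .$$
If $K$ and $K'$ are independent, Lemma 4.1 bounds the expectation of this sum by $(1+\omega/3)^k-1\le k\omega\le n^{-1/3}$. Conditioning both sets on our event increases the expectation by a factor of at most 16. So $\mathbb E'(F_K-1)$ has norm at most $4n^{-1/6}$ in $L^2(\mu)$, and
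$$|\mathbb E'D_K(g)-\mu(g)|\le4n^{-1/6}.$$
Together with (8), this contradicts (7). ∎

**Theorem 4.4.** *For every $c\in(0,1/2)$ there are $\alpha'>0$ and $d_0$ such that the following holds whenever $d\ge d_0$ and $\log d\le n^{1/4}$. Consider a statistical algorithm that may also receive up to $(\log n)/20$ unlabelled examples. Suppose that, for every monotone $d$-term DNF formula and every $c$-bounded product distribution, it outputs with probability at least $1/2$ a function with advantage at least $10n^{-1/6}$. Then its cost satisfies*
$$Q/\tau^2\ge n^{\alpha'\log d}.$$
*This remains true if the target depends on at most $\log d$ variables.*

*Proof.* Run the algorithm on $f_K$ and $D_K$ for a random $K$. Answer a query $\psi$ by $\mu(\psi)$ when this is valid, and by $P_K(\psi)$ otherwise.

Fix the random bits of the algorithm and the unlabelled examples. Consider the run in which every query $\psi$ receives the answer $\mu(\psi)$, stopping it if it attempts more than $Q$ queries. Its queries and its output $g$ do not depend on $K$. If it has no output, put $g=0$.

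By Lemma 4.2 and Markov's inequality, the actual run departs from this one with probability at most $Q\Delta/\tau^2$. By Lemma 4.3, $g$ has the required advantage with probability less than $1/4$. Averaging over the random bits and the examples, we obtain
$$\tfrac12\le Q\Delta/\tau^2+\tfrac14 .$$
Hence $Q/\tau^2\ge n^{\alpha k/2}/4\ge n^{(\alpha/4)\log d}$. ∎

The same instances defeat any algorithm, statistical or not, that reads at most $t$ coordinates of each positive example. What it sees of these examples is independent of $K$, so Lemma 4.3 applies regardless of its running time and of the number of positive examples.

## 5. Learning $d$-Term Monotone DNF Formulae with a Logarithmic Exponent

In this section we show that the exponent in Theorem 4.4 has the right order, and that it drops to 1 when the biases are approximately known. We assume $d\ge2$ and $0<\varepsilon<1$.

As in Kucera *et al.* (1994), we isolate a term by conditioning on a set $A$ of variables being false. Instead of trying all sets $A$, we build one set a variable at a time. First we falsify the terms already found. Then we repeatedly falsify a variable that occurs in some remaining term but is not almost always true. When no such variable is detected, the variables that are almost always true form a new term. Only the detection step is expensive, and it needs to examine only $O(\log d)$ further variables at a time.

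A term of $f$ is *live* if it is disjoint from $A$. We write $P_A$ for $\mathrm{Prob}^+$ conditioned on $A=0$. On the variables outside $A$, this is the distribution of positive examples of the disjunction $f_A$ of the live terms.

**Fact 5.1.** *Let $T$ be a live term and let $v\notin A$.*

(i) *If $v\notin T$, then $P_A(v=1\mid T=1)=\pi_v$.*

(ii) *If $v$ is in no live term, then under $P_A$ it has bias $\pi_v$ and is independent of the other variables.*

(iii) *If $v\in T$, then $P_A(v=1)\ge\pi_v+c^dP_A(T=1)$.*

*Proof.* Parts (i) and (ii) follow from the independence of the variables under $D$.

For (iii), let $V$ be the event that changing $v$ changes $f_A$. Then
$$\mathrm{Prob}(f_A=1,\ v=1)-\pi_v\,\mathrm{Prob}(f_A=1)=\pi_v(1-\pi_v)\,\mathrm{Prob}(V).$$
Following Kucera *et al.*, choose a variable outside $T$ from each other live term. The event $V$ occurs if these variables are false and $T\setminus\{v\}=1$. So $\pi_v\mathrm{Prob}(V)\ge c^{d-1}\mathrm{Prob}(T=1)$. Dividing by $\mathrm{Prob}(f_A=1)$ gives the claim. ∎

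We use the parameters
$$r=\left\lceil\frac{2\ln d}c\right\rceil,\qquad \eta=\frac{c^{d+1}}{20d^2},\qquad p_0=\frac\varepsilon4\Big(\frac c{4d}\Big)^{d-1},\qquad \tau=\frac{\eta p_0}{16d}.$$
All queries have tolerance $\tau$. A conditional probability is estimated by the quotient of two answers, and we write $\tilde P_A$ for the estimates of $P_A$. If the conditioning event has probability $y\ge p_0/(4d)$ on positive examples, then the error is at most $4\tau/y\le\eta$.

Given disjoint sets $A$ and $U$, we apply one of two tests to a variable $v\notin A\cup U$.

*Test 1 (unknown biases).* The variable $v$ passes if there is a set $L$ of at most $r$ variables outside $A\cup U\cup\{v\}$ such that $W=U\cup L$ satisfies $\tilde P_A(W=1)\ge1/(2d)$ and at least one of
$$\tilde P_A(v=1\mid W=1)>1-c+\eta,\qquad \tilde P_A(v=1\mid W=1)<\tilde P_A(v=1)-2\eta .$$

*Test 2 (numbers $\tilde\pi_v$ with $|\tilde\pi_v-\pi_v|\le\eta$ are given).* The variable $v$ passes if $\tilde P_A(v=1)>\tilde\pi_v+2\eta$.

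**Algorithm 5.2.** {Finds a subformula of $f$, using either test.}

```
begin
  g := the empty disjunction;
  while the estimate of Prob+(g = 0) exceeds ε/2 do
  begin
    A := ∅;
    for each term T of g do
      add to A a variable v of T that maximizes
        the estimate of Prob+(g = 0, A = 0, v = 0);
    repeat
      U := {v ∉ A : the estimate of P_A(v = 1) exceeds 1 − c/(2d)};
      if some v ∉ A ∪ U passes the test then add one such v to A
    until no variable passes;
    add the term U to g
  end;
  return g
end.
```

**Lemma 5.3.** *Suppose that $\mathrm{Prob}^+(A=0)\ge p_0$, and let $U$ be computed as in the algorithm. Let $T$ be a live term with $P_A(T=1)\ge1/d$. Then, for either test:*

(i) *$U\subseteq T$, and $P_A(v=0)\ge c/(4d)$ for all $v\notin A\cup U$;*

(ii) *every variable that passes belongs to a live term;*

(iii) *if $U\ne T$, then some variable passes.*

*Proof.* Such a term $T$ exists because there are at most $d$ live terms. If $\tilde P_A(W=1)\ge1/(2d)$, then $P_A(W=1)\ge1/(4d)$. Hence all estimates on which the tests rely are correct to within $\eta$.

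(i) If $v\notin A\cup T$, then $P_A(v=0)\ge c/d$ by Fact 5.1(i), so $v\notin U$. For any $v\notin A\cup U$ we have $P_A(v=0)\ge c/(2d)-\eta\ge c/(4d)$.

(ii) Let $v$ be in no live term. By Fact 5.1(ii), both $P_A(v=1)$ and $P_A(v=1\mid W=1)$ equal $\pi_v\le1-c$. So $v$ fails both tests.

(iii) By Fact 5.1(iii), every $v\in T\setminus U$ has $P_A(v=1)\ge\pi_v+c^d/d>\pi_v+4\eta$. It therefore passes Test 2.

For Test 1, note that every $W\subseteq T$ has $\tilde P_A(W=1)\ge1/(2d)$. Suppose first that $T\setminus U$ contains $r$ distinct variables $v_1,\dots,v_r$, and put $W_i=U\cup\{v_1,\dots,v_{i-1}\}$. Then
$$\prod_{i=1}^rP_A(v_i=1\mid W_i=1)\ge P_A(T=1)\ge1/d .$$
Some factor is at least $d^{-1/r}\ge1-c/2>1-c+2\eta$, and the corresponding $v_i$ passes.

Suppose now that $0<|T\setminus U|<r$, and take $u\in T\setminus U$. By (i), $P_A(u=0)\ge c/(4d)$. So some live term $T'$ not containing $u$ has $P_A(T'=1)\ge c/(4d^2)$. Take $v\in T'\setminus T$. Fact 5.1 gives
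$$P_A(v=1\mid T=1)=\pi_v,\qquad P_A(v=1)\ge\pi_v+\frac{c^{d+1}}{4d^2}=\pi_v+5\eta .$$
Thus $v$ passes with $W=T$. ∎

**Theorem 5.4.** *For every monotone $d$-term DNF formula $f$ and every $c$-bounded product distribution, Algorithm 5.2 returns a disjunction $g$ of terms of $f$ such that*
$$\mathrm{Prob}^+(g=0)<\varepsilon,\qquad \mathrm{Prob}^-(g=1)=0 .$$
*Its tolerance is $\varepsilon(c/d)^{O(d)}$. With Test 1 it makes $O(d^2n^{r+1})$ queries, where $r=\lceil(2\ln d)/c\rceil$. If the biases are given to within $\eta$, then with Test 2 it makes $O(d^2n)$ queries.*

*Proof.* Suppose that $g$ consists of $j$ terms of $f$ when the body of the outer loop begins. Then $\mathrm{Prob}^+(g=0)\ge\varepsilon/4$, and so $j\le d-1$. We show that a new term of $f$ is added.

Consider the step of the **for** loop that treats a term $T$. Let $G$ be the current event $\{g=0,\ A=0\}$, and suppose that $p=\mathrm{Prob}^+(G)\ge p_0$. Some term $T^*$ of $f$ has $\mathrm{Prob}^+(G,\ T^*=1)\ge p/d$. This term is not in $g$, so there is a variable $v\in T\setminus T^*$. Making $v$ false preserves the event $\{G,\ T^*=1\}$, and hence $\mathrm{Prob}^+(G,\ v=0)\ge cp/d$. The variable actually chosen achieves at least $cp/d-2\tau\ge cp/(4d)$.

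By induction, at the end of the **for** loop $\mathrm{Prob}^+(A=0)\ge(\varepsilon/4)(c/(4d))^j$. No term of $g$ is then live.

By Lemma 5.3(i) and (ii), each variable added in the **repeat** loop falsifies a live term and retains at least a fraction $c/(4d)$ of $\mathrm{Prob}^+(A=0)$. In particular some term stays live. So at most $d-j-1$ variables are added, and the condition $\mathrm{Prob}^+(A=0)\ge p_0$ is maintained throughout. When no variable passes, Lemma 5.3(iii) shows that $U$ is a live term. It is therefore a term of $f$ that is not yet in $g$.

The outer loop thus runs at most $d$ times. On termination $\mathrm{Prob}^+(g=0)\le\varepsilon/2+\tau<\varepsilon$, and $g$ implies $f$. There are $O(d^2)$ steps in all. Each makes $O(n^{r+1})$ queries with Test 1 and $O(n)$ queries with Test 2. ∎

The algorithm can also be run on examples. By Lemma 2.5, if each of the $Q$ queries is answered from $O(\tau^{-2}\log(Q/\zeta))$ fresh positive examples, then all answers are valid with probability at least $1-\zeta$. With Test 1 this gives running time $(d/c)^{O(d)}\varepsilon^{-2}n^{r+2}\log(n/\zeta)$. Likewise, $O(\eta^{-2}\log(n/\zeta))$ unlabelled examples supply the numbers $\tilde\pi_v$ needed for Test 2.

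The last theorem collects the two bounds. In it, to *learn* a class means to output an $\varepsilon$-approximation with probability at least $1/2$, for every target in the class and every $c$-bounded product distribution.

**Theorem 5.5.** *Fix $c\in(0,1/2)$ and $\varepsilon\in(0,1/2)$.*

(i) *For every fixed $d\ge d_0$ and all sufficiently large $n$, the least cost of a statistical algorithm that learns monotone $d$-term DNF formulae is $n^{\Theta(\log d)}$. The constants in the exponent depend only on $c$.*

(ii) *Statement (i) remains true if the algorithm receives up to $(\log n)/20$ unlabelled examples. With $C\log n$ unlabelled examples, where $C$ depends only on $c$ and $d$, cost $O(n)$ suffices.*

(iii) *Monotone $d(n)$-term DNF formulae can be learned by a statistical algorithm of cost polynomial in $n$ and the size of the target if and only if $d(n)$ is bounded.*

*Proof.* For large $n$, an $\varepsilon$-approximation has advantage at least $10n^{-1/6}$. Parts (i) and (ii) therefore follow from Theorems 4.4 and 5.4 and the preceding paragraph.

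In (iii), boundedness is sufficient by Theorem 5.4. If $d(n)$ is unbounded, apply Theorem 4.4 with $d'=\min(d(n),n)$ along a sequence on which $d'$ tends to infinity. The targets have size $O(n\log n)$, while the cost is at least $n^{\alpha'\log d'}$, which is not polynomial. ∎

## References

1. Beck, J., and Fiala, T. (1981), "Integer-making" theorems, *Discrete Appl. Math.* **3**, 1–8.
2. Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., and Rudich, S. (1994), Weakly learning DNF and characterizing statistical query learning using Fourier analysis, *in* "Proceedings, 26th ACM Symposium on Theory of Computing."
3. De, A., Diakonikolas, I., and Servedio, R. A. (2015), Learning from satisfying assignments, *in* "Proceedings, 26th ACM–SIAM Symposium on Discrete Algorithms."
4. Denis, F. (1998), PAC learning from positive statistical queries, *in* "Proceedings, 9th Conference on Algorithmic Learning Theory."
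5. Diakonikolas, I., Kane, D. M., Pittas, T., and Zarifis, N. (2024), Statistical query lower bounds for learning truncated Gaussians, arXiv:2403.02300.
6. Feldman, V. (2012), Learning DNF expressions from Fourier spectrum, *in* "Proceedings, 25th Conference on Learning Theory."
7. Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S., and Xiao, Y. (2017), Statistical algorithms and a lower bound for detecting planted cliques, *J. Assoc. Comput. Mach.* **64**.
8. Feldman, V., Lee, H. K., and Servedio, R. A. (2011), Lower bounds and hardness amplification for learning shallow monotone formulas, *in* "Proceedings, 24th Conference on Learning Theory."
9. Foroughmand-Araabi, M.-H., and Goliaei, S. (2026), Non-evolvability of monotone DNF under the uniform distribution, arXiv:2611.39749.
10. Hoeffding, W. (1963), Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.* **58**, 13–30.
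11. Kearns, M. (1998), Efficient noise-tolerant learning from statistical queries, *J. Assoc. Comput. Mach.* **45**, 983–1006.
12. Kucera, L., Marchetti-Spaccamela, A., and Protasi, M. (1994), On learning monotone DNF formulae under uniform distributions, *Inform. and Comput.* **110**, 84–95.
13. Kuperberg, G., Lovett, S., and Peled, R. (2017), Probabilistic existence of regular combinatorial structures, *Geom. Funct. Anal.* **27**.
14. Liśkiewicz, M., Lutter, M., and Reischuk, R. (2017), "Proper Learning of $k$-Term DNF Formulas from Satisfying Assignments," ECCC Report TR17-114.
15. Pitt, L., and Valiant, L. G. (1988), Computational limitations on learning from examples, *J. Assoc. Comput. Mach.* **35**, 965–984.
16. Rödl, V., Ruciński, A., and Szemerédi, E. (2006), A Dirac-type theorem for 3-uniform hypergraphs, *Combin. Probab. Comput.* **15**, 229–251.
17. Sakai, Y., and Maruoka, A. (2000), Learning monotone log-term DNF formulas under the uniform distribution, *Theory Comput. Syst.* **33**, 17–33.
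18. Servedio, R. A. (2004), On learning monotone DNF under product distributions, *Inform. and Comput.* **193**, 57–74.
19. Talagrand, M. (1996), How much are increasing sets positively correlated?, *Combinatorica* **16**, 243–258.
20. Valiant, L. G. (1984), A theory of the learnable, *Comm. ACM* **27**, 1134–1142.
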